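\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\al}{\boldsymbol{\alpha}}

\title{On maximizing the number of zero components\\ over a randomly centered convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

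\begin{document}
\maketitle

\begin{abstract}
This paper studies cardinality minimization over a random translate of a convex body in $\R^N$. Performance is measured by the expected number of zero components, and no conditioning assumption is placed on the body. Two algorithms are given. The first applies to every convex body when the origin is uniformly distributed in a coordinate-aligned box enclosing the feasible set. Its approximation ratio is at most $(1+o(1))\ln N/\ln\ln N$, which is optimal among algorithms that inspect and decide one component at a time. The second applies to the unit ball of every norm when the center has independent components with symmetric unimodal densities, for example zero-mean Gaussians with arbitrary variances. It reverses no signs, is within a universal constant factor of the best solution that reverses no signs, and is within $O(\ln N/\ln\ln N)$ of the unrestricted optimum. The expected sign-preserving optimum is also determined, up to universal constants, by the logarithm of a ratio of two volumes. Given the distribution of the center and a separation oracle for the body, both algorithms run in randomized polynomial time at the cost of an arbitrarily small additive loss.
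\end{abstract}

\section{Introduction}
\label{sec:intro}

The problem studied in this paper is to find a sparse vector in a translate of a convex body $\cB\subset\R^N$:
\begin{equation}\label{eq:prob}
\min_{\mb x}\quad C(\mb x)\qquad\text{s.t.}\qquad \mb x-\mb c\in\cB .
\end{equation}
Here $C(\mb x)$ counts the nonzero components of $\mb x$, and $\mb c$ is called the center. For an ellipsoid $\cB=\{\mb y:\mb y^T\mb Q\mb y\le\gamma\}$, this is the problem treated by Wei \cite{wei}, which covers least-squares filter design and subset selection. Polytopes arise in minimax filter design \cite{baran}. The unit ball of a norm arises whenever a dense vector is to be replaced by a sparse one within a prescribed error.

As in the guarantees of \cite{wei}, solutions are compared by their numbers of zero components. Let $K^*$ be the largest such number in \eqref{eq:prob}. Let $K_+$ be the largest number among \emph{sign-preserving} solutions, those with $x_nc_n\ge0$ for all $n$. Both quantities are hard to approximate for a worst-case center. With a long and thin ellipsoid, computing $K^*$ includes the problem of satisfying the largest number of linear equations \cite{amaldi}, which has no $N^{1-\epsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$ \cite{feige}. For $K_+$, a factor $N^{1/3-\epsilon}$ is NP-hard (Sect.~\ref{sec:worst}).

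Existing guarantees therefore restrict the instance. For ellipsoids, the diagonal relaxation of \cite{wei} approximates $K^*$ to within roughly the condition number of $\mb Q$, with refinements for random eigenvectors, diagonal dominance and nearly aligned axes. Perspective relaxations \cite{dong} likewise depend on a diagonal matrix that can be separated from $\mb Q$. Greedy selection has guarantees for nearly diagonal matrices \cite{das} and for small residuals \cite{couvreur,ament}. For the number of nonzero components, a factor proportional to the restricted condition number is achievable \cite{axiotis}, and no smaller power is achievable under a form of the Small-Set Expansion Hypothesis \cite{lin}. All of these guarantees weaken as the body becomes elongated in directions other than the coordinate axes.

This paper leaves the shape of the body free and lets the center be random, as it is in the experiments of \cite{wei}. The problem then turns out to be governed by the single parameter
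\[
\mu=\frac{d}{d\lambda}\ln\vol(\lambda\cB+\cI)\Big|_{\lambda=1},
\]
where coordinates are scaled so that the center is uniform on the unit cube $\cI$. Theorem~\ref{thm:one} concerns an arbitrary convex body contained in that cube. It gives an algorithm that finds $\mu$ zeros in expectation, and shows that $\E K^*\le(1+o(1))\,\mu\ln N/\ln\ln N$. Theorem~\ref{thm:two}, the main result, concerns a symmetric body of any size and a center with independent symmetric unimodal components. It shows that $\E K_+$ lies between two universal multiples of $\mu$, that an algorithm attains a constant fraction of $\E K_+$, and that the bound on $\E K^*$ persists up to a constant. We are not aware of earlier approximation guarantees for \eqref{eq:prob} that hold uniformly over all norms.

Several ingredients come from other areas. The coefficients of $\vol(\lambda\cB+\cI)$ are Leinster's $\ell_1$-intrinsic volumes \cite{leinster}. A similar sum over coordinate projections was used by Rudelson and Vershynin \cite{rudelson}, and $\mu$ is a coordinate analogue of the central intrinsic volume of \cite{lotz}. The first algorithm rests on the principle that a repulsive Gibbs process can be obtained by thinning independent points \cite{georgii}. The closest guarantee is Rubinstein's $O(\log N)$ prophet inequality for $0$--$1$ values and a fixed downward-closed family \cite{rubinstein}. That algorithm needs an oracle for the conditional distribution of the optimum, whereas convexity here reduces everything to volume computation. Our worst-case instance is a convex version of one in \cite{babaioff}. The second algorithm ends with a random linear objective, as in the partial coloring method of Eldan and Singh \cite{eldan} (see also \cite{rothvoss}). Its analysis borrows the pigeonhole idea of discrepancy theory \cite{spencer} and the leave-one-out counting of \cite{gartner}.

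Sect.~\ref{sec:prelim} specifies the random models and derives basic properties of $\mu$. Arbitrary bodies are treated in Sect.~\ref{sec:general} and symmetric bodies in Sect.~\ref{sec:sym}. Polynomial-time implementations are given in Sect.~\ref{sec:impl}, and Sect.~\ref{sec:concl} lists open questions.

\subsection{Notation}

Vectors are in boldface and $[N]=\{1,\dots,N\}$. For $Z\subseteq[N]$, $\mb y_Z=P_Z\mb y$ is the subvector indexed by $Z$, and $\mb s^Z=\prod_{n\in Z}s_n$. A convex body is a compact convex set with nonempty interior; it is symmetric if $\cB=-\cB$. The cube $[-\frac12,\frac12]^d$ is written $\cI$ and the unit $\ell_1$ ball is written $\cX$, in whichever dimension $d$ is required. Volumes are taken in the ambient coordinate space. In dimension zero, a nonempty set has volume $1$. The Brunn--Minkowski and Urysohn inequalities can be found in \cite{schneider}.

\section{Preliminaries}
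\label{sec:prelim}

Sect.~\ref{sec:models} reduces two models for the center to a common form. Sect.~\ref{sec:voldist} introduces a distribution on index sets whose mean size is $\mu$.

\subsection{Random centers}
\label{sec:models}

The body and the distribution of $\mb c$ are fixed before $\mb c$ is drawn and are known to the algorithm. One of the following assumptions is in force throughout.

\begin{assumption}\label{as:box}
The set $\cB$ is a convex body, and $-\mb c$ is uniform on a coordinate-aligned box containing $\cB$.
\end{assumption}

\begin{assumption}\label{as:sym}
The set $\cB$ is a symmetric convex body. The components $c_n$ are independent, with even densities $f_n$ that are non-increasing on $[0,\infty)$.
\end{assumption}

For an ellipsoid and its smallest enclosing box, Assumption~\ref{as:box} is the model used to generate the centers in \cite{wei}. Assumption~\ref{as:sym} imposes no relation between the size of $\cB$ and the spread of $\mb c$.

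Write $\mb u=-\mb c$ and $\mb y=\mb x-\mb c$, so that $x_n=0$ if and only if $y_n=u_n$. In both models we may take $\mb u$ to be uniform on $\cI$. Under Assumption~\ref{as:box}, it suffices to shift and scale each coordinate, after which $\cB\subseteq\cI$. Under Assumption~\ref{as:sym}, draw $H_n$ uniformly from $[0,f_n(c_n)]$ and let $b_n$ be the length of the interval $\{f_n>H_n\}$. The pair $(c_n,H_n)$ is uniform under the graph of $f_n$. Hence, given $\mb b$, the center is uniform on $\Diag(\mb b)\cI$, and we divide coordinate $n$ by $b_n$. This changes neither $K^*$ nor $K_+$. From now on $\cB$ denotes the normalized body, and arguments under Assumption~\ref{as:sym} are conditional on $\mb b$ unless stated otherwise.

\subsection{The volume distribution}
\label{sec:voldist}

Adding a segment of length $s_n$ along axis $n$ to a compact convex set increases its volume by $s_n$ times the volume of its projection along that axis. By induction,
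\begin{equation}\label{eq:steiner}
\vol\bigl(\cD+\Diag(\mb s)\cI\bigr)=\sum_{Z\subseteq[N]}\vol(P_Z\cD)\,\mb s^{[N]\setminus Z}
\end{equation}
for every compact convex $\cD\subset\R^N$ and $\mb s\ge\mb 0$. Define $\Phi(\cD)=\vol(\cD+\cI)$. The \emph{volume distribution} of a convex body $\cD$ gives probability $\vol(P_Z\cD)/\Phi(\cD)$ to each set $Z$. Let $\mu(\cD)$ be the mean of $|Z|$ under it.

\begin{lemma}\label{lem:mgf}
If $Z$ has the volume distribution of $\cD$, then for all $\lambda>0$,
\[
\E\lambda^{|Z|}=\Phi(\lambda\cD)/\Phi(\cD)\le e^{(\lambda-1)\mu(\cD)} .
\]
Moreover, $\mu(\lambda\cD)/\lambda$ is non-increasing in $\lambda$.
\end{lemma}
\begin{proof}
The equality follows from \eqref{eq:steiner}. By the Brunn--Minkowski inequality, $\ln\Phi(\lambda\cD)$ is concave in $\lambda$. Its derivative is $\mu(\lambda\cD)/\lambda$, and it lies below its tangent at $\lambda=1$.
\end{proof}

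The guarantees are stated in terms of
\begin{equation}\label{eq:rho}
\mu=\mu(\cB),\qquad L=\ln\frac{N}{\max\{\mu,1/2\}},\qquad \rho(L)=\min_{\lambda\ge1}\frac{L+\lambda}{\ln(1+\lambda)} .
\end{equation}
Note that $0\le L\le\ln(2N)$. The choice $\lambda=L/\ln L$ shows that $\rho(L)\le(1+o(1))L/\ln L$ as $L\to\infty$.

The components in $Z$ can be set to zero simultaneously if and only if $\mb u_Z\in P_Z\cB$. Such a set is called \emph{feasible}. Define
\[
G(\lambda)=\sum_Z\lambda^{|Z|}\Pr(Z\text{ is feasible})=\sum_Z\lambda^{|Z|}\vol(P_Z\cB\cap\cI).
\]

\begin{lemma}\label{lem:first}
Suppose that $\theta\ge1$ and $G'(\lambda)/G(\lambda)\le\theta\mu$ for all $\lambda\ge1$. Then $\E(1+\lambda)^{K^*}\le e^{\theta\mu(L+\lambda)}$ for all $\lambda\ge1$. In particular, $\E K^*\le\theta\rho(L)\mu$.
\end{lemma}
\begin{proof}
Subsets of feasible sets are feasible, so $\E(1+\lambda)^{K^*}\le G(\lambda)\le G(1)e^{\theta\mu(\lambda-1)}$. It remains to show that $\ln G(1)\le\theta\mu(L+1)$.

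Suppose that $\mu\ge1/2$, and put $\nu=G'(1)/G(1)\le\theta\mu$. Jensen's inequality gives $(\mu/N)^\nu G(1)\le G(\mu/N)\le(1+\mu/N)^N$, and thus $\ln G(1)\le\nu L+\mu$. If instead $\mu<1/2$, we use $\mu\ge1-1/\Phi(\cB)$, the probability of a nonempty set under the volume distribution. This yields
\begin{equation}\label{eq:small}
G(1)\le\Phi(\cB)\le(1-\mu)^{-1}\le4^\mu ,
\end{equation}
and $4\le e^{L+1}$. The bound on $\E K^*$ follows from Jensen's inequality.
\end{proof}

\section{Arbitrary convex bodies}
\label{sec:general}

This section works under Assumption~\ref{as:box}. An algorithm is derived in Sect.~\ref{sec:deriv1} and analyzed in Sect.~\ref{sec:guar1}. Instances showing the limits of the analysis are given in Sect.~\ref{sec:worst}.

\subsection{Derivation}
\label{sec:deriv1}

The aim is to produce a feasible set that has the volume distribution. For a compact convex set $\cD$ and a coordinate $n$, let $\cD^t$ be the section of $\cD$ at $y_n=t$ and let $\cD^-$ be its projection along axis $n$. Both are regarded as sets in the remaining coordinates. Separating the terms of \eqref{eq:steiner} according to whether $n\in Z$ gives
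\begin{equation}\label{eq:rec}
\Phi(\cD)=\Phi(\cD^-)+\int\Phi(\cD^t)\,dt .
\end{equation}
Since $\cD^t\subseteq\cD^-$, the ratio $\Phi(\cD^t)/\Phi(\cD)$ is at most $1$ and can serve as a probability.

\medskip\noindent\textbf{Algorithm 1.} Start with $\cD=\cB$ and $Z=\emptyset$. For $n=1,\dots,N$, accept $n$ with probability $\Phi(\cD^{u_n})/\Phi(\cD)$. On acceptance, add $n$ to $Z$ and replace $\cD$ by $\cD^{u_n}$. Otherwise replace $\cD$ by $\cD^-$. At the end, return $\mb x=\mb c+\mb y$ for any $\mb y\in\cB$ with $\mb y_Z=\mb u_Z$.
\medskip

An empty section is never accepted, so the output is always feasible.

\subsection{Approximation guarantee}
\label{sec:guar1}

\begin{theorem}\label{thm:one}
Under Assumption~\ref{as:box}, the number $K=|Z|$ of components set to zero by Algorithm~1 satisfies
\[
\E K=\mu\le\E K^*\le\rho(L)\,\mu .
\]
Hence $\E K^*/\E K\le\rho(\ln 2N)\le(1+o(1))\ln N/\ln\ln N$, uniformly over all convex bodies. Furthermore, for $0<\delta<1$ and $t\ge0$,
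\[
\Pr\bigl(K\le(1-\delta)\mu\bigr)\le e^{-\delta^2\mu/2},\qquad \Pr\bigl(K^*\ge\rho(L)\mu+t\bigr)\le2^{-t}.
\]
\end{theorem}
\begin{proof}
At step $n$, the variable $u_n$ is independent of the past. Since $\cB\subseteq\cI$, its density equals $1$ wherever the section is nonempty. Acceptance with $u_n=t$ therefore has conditional density $\Phi(\cD^t)/\Phi(\cD)$. By \eqref{eq:rec}, rejection has conditional probability $\Phi(\cD^-)/\Phi(\cD)$. These factors telescope, so $(Z,\mb u_Z)$ has density $1/\Phi(\cB)$ on $\{\mb u_Z\in P_Z\cB\}$. Thus $Z$ has the volume distribution and $\E K=\mu$. The lower tail is the Chernoff bound obtained from Lemma~\ref{lem:mgf} with $\lambda=1-\delta$.

The inclusion $\cB\subseteq\cI$ also gives $G(\lambda)=\Phi(\lambda\cB)$. By Lemma~\ref{lem:mgf}, Lemma~\ref{lem:first} applies with $\theta=1$. The upper tail follows from Markov's inequality at the minimizing $\lambda$ in \eqref{eq:rho}.
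\end{proof}

The bound is moderate in size. For every convex body in dimension at most $10^6$, the ratio $\E K^*/\E K$ is less than $10.3$.

\subsection{Worst-case instances}
\label{sec:worst}

Call an algorithm \emph{sequential} if it reads the components of $\mb c$ one at a time, in any order, and decides irrevocably after each one whether to add its index to a feasible set $Z$. No limit is placed on its running time. Algorithm~1 has the best possible leading constant in this class.

\begin{proposition}\label{prop:tight}
There are instances satisfying both Assumptions~\ref{as:box} and~\ref{as:sym} for which $\E K^*\ge(1-o(1))\ln N/\ln\ln N$, while every sequential algorithm has $\E|Z|\le1+o(1)$. In particular, $\mu\le1+o(1)$.
\end{proposition}
\begin{proof}
Let $\eta=1/\lceil N\ln\ln N\rceil$, let $\cB=\{\mb y\in\cI:|y_m-y_n|\le\eta\ \text{for all } m,n\}$, and let $\mb u$ be uniform on $\cI$. After a first index is accepted, each later index is compatible with it with probability at most $2\eta$. Hence $\E|Z|\le1+2N\eta$.

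Divide $[-\frac12,\frac12]$ into $1/\eta$ intervals of length $\eta$. The indices $n$ whose $u_n$ lie in one interval form a feasible set. Fix $\xi\in(0,1)$ and put $j=\lfloor(1-\xi)\ln N/\ln\ln N\rfloor$. A given interval receives at least $j$ points with probability at least $(N\eta/j)^j(1-N\eta)\ge N^{-1+\xi-o(1)}$. The counts are negatively associated \cite{dubhashi}, so the probability that all are less than $j$ is at most $\exp(-N^{\xi-o(1)})$.
\end{proof}

A similar instance shows that a random center does not make the diagonal relaxation of \cite{wei} accurate. That relaxation replaces $\mb Q$ by the best diagonal matrix with $\mb 0\preceq\mb D\preceq\mb Q$. Let $\mb e$ be the all-ones vector, $\mb Q^{-1}=(1-N^{-2})\mb e\mb e^T+N^{-2}\mb I$ and $\gamma=1$, with $\mb c$ uniform on $[-1,1]^N$. Every such $\mb D$ has trace at most $\mb e^T\mb Q\mb e\le(1-N^{-2})^{-1}$. With probability at least $1-1/N$, all $c_n^2$ are at most $1-N^{-2}$, and the relaxation then allows $N$ zeros. However, $|y_m-y_n|\le\sqrt2/N$ on the ellipsoid, so $K^*=O(\ln N)$ with high probability.

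Randomness of the center is also essential for approximating $K_+$. Given a graph on $d$ vertices, let $\mb A\boldsymbol\zeta$ list $d^2$ copies of $\zeta_i$ for each vertex $i$, and $\zeta_i+\zeta_j$ for each edge $ij$. Take $\cB=\mb A[-1,1]^d+\frac12\cI$ and $\mb c=\mb e$. A zero at a copy of vertex $i$ requires $\zeta_i\le-3/4$, and two adjacent such vertices force a negative edge component. Conversely, $\boldsymbol\zeta$ may equal $-1$ on an independent set and $0$ elsewhere. Thus $\lfloor K_+/d^2\rfloor$ is the independence number. Since $N\le2d^3$, approximating $K_+$ within $N^{1/3-\epsilon}$ is NP-hard by \cite{zuckerman}.

\section{Symmetric convex bodies}
\label{sec:sym}

Under Assumption~\ref{as:sym}, the body may extend far beyond the cube, and Algorithm~1 need no longer produce the volume distribution. Sect.~\ref{sec:deriv2} gives a second algorithm and states the main theorem. Its three nontrivial inequalities are proved in Sect.~\ref{sec:lower}--\ref{sec:sign}.

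\subsection{Derivation}
\label{sec:deriv2}

For a random set $Z\subseteq[N]$, define the \emph{inclusion probabilities}
\[
\alpha_n=\Pr\bigl(n\in Z\mid Z\cap[n-1]\bigr),
\]
with $\alpha_n=0$ for histories of probability zero. One can sample $Z$ by comparing each $\alpha_n$ in turn with a uniform random number. The algorithm uses $2|u_n|$ as that number. The selected components of the center are then small on the scales $\alpha_n$, and the body will be shown to have enough room on those scales.

\medskip\noindent\textbf{Algorithm 2.} Let $\alpha_n$ refer to the volume distribution of $\cB$.
\begin{enumerate}
\item For $n=1,\dots,N$, add $n$ to $Z$ if $2|u_n|\le\alpha_n$.
\item Draw independent standard normal variables $g_n$, $n\in Z$, and solve
\begin{equation}\label{eq:cp}
\max_{\mb y}\quad\sum_{n\in Z}\frac{g_ny_n}{\alpha_n}\qquad\text{s.t.}\qquad\mb y\in\cB,\quad|y_n|\le|u_n|\ \ \text{for all } n\in[N].
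\end{equation}
\item Return whichever of $\mb c+\mb y$ and $\mb c-\mb y$ has more zero components.
\end{enumerate}

Both candidates are feasible and sign-preserving. Each tight constraint $|y_n|=|u_n|$ produces a zero in one of them.

\begin{theorem}\label{thm:two}
There is a universal constant $\tau>0$ with the following property. Under Assumption~\ref{as:sym}, the number $K$ of zero components returned by Algorithm~2 satisfies
\begin{equation}\label{eq:main}
\tau\mu\le\E K\le\E K_+\le1128\,\mu,\qquad\E K^*\le49\,\rho(L)\,\mu .
\end{equation}
These bounds hold conditionally on $\mb b$. They also hold unconditionally if $\mu$ is replaced by its average over $\mb b$, both here and in the definition of $L$. Hence $\E K_+/\E K=O(1)$ and $\E K^*/\E K=O(\ln N/\ln\ln N)$, uniformly over all instances satisfying the assumption.
\end{theorem}

Since $2^\mu\le\E2^{|Z|}\le e^\mu$, the theorem determines the sign-preserving optimum up to universal constants. In terms of the original, unscaled body,
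\[
\E K_+\;\asymp\;\E\ln\frac{\vol(2\cB+\Diag(\mb b)\cI)}{\vol(\cB+\Diag(\mb b)\cI)} .
\]
Together with Proposition~\ref{prop:tight}, it also shows that the largest possible value of $\E K^*/\E K_+$ has order exactly $\ln N/\ln\ln N$. No sign-preserving algorithm can therefore have a worst-case ratio to $\E K^*$ of smaller order.

It suffices to prove the conditional bounds. Indeed, for fixed $\lambda$ the quantity $\mu(L+\lambda)=\min\{\mu\ln2N,\mu\ln(N/\mu)\}+\lambda\mu$ is concave in $\mu$. Hence $\rho(L)\mu$ is concave in $\mu$, and \eqref{eq:main} can be averaged over $\mb b$. The following facts about inclusion probabilities are used in both the lower and the upper bounds.

\begin{lemma}\label{lem:alpha}
Let $Z$ have probabilities proportional to non-negative weights $p(Z)$, with inclusion probabilities $\al$ and mean size $\nu$. Define
\[
R=\frac1{p(Z)}\sum_{V\subseteq Z}p(V)\al^{Z\setminus V},\qquad
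\widehat R=\frac1{p(Z)}\sum_{V\subseteq[N]}p(V)\al^{Z\setminus V}.
\]
Then $\E\ln R\le\nu$ and $\E\ln\widehat R\le\nu+\ln\E2^{|Z|}$. Also, $\E[1\{U\subseteq Z\}/\al^U]\le1$ for every fixed $U$.
\end{lemma}
\begin{proof}
Put $\sigma=\sum_n\alpha_n$, so that $\E\sigma=\nu$, and regard $\al$ and $\sigma$ as functions of $Z$. For fixed sets $V_0\subseteq V$,
\[
\sum_{Z:\,Z\cap V=V_0}\al^{Z\setminus V}e^{-\sigma}\le1 .
\]
To see this, sum over the membership of $n=N,N-1,\dots,1$ in turn. An index outside $V$ contributes $(1+\alpha_n)e^{-\alpha_n}\le1$, and an index in $V$ contributes $e^{-\alpha_n}\le1$.

Now multiply by the probability of $V$ and sum over $V$. Taking $V_0=V$ gives $\E[Re^{-\sigma}]\le1$. Summing over all $V_0\subseteq V$ gives $\E[\widehat Re^{-\sigma}]\le\E2^{|Z|}$. Jensen's inequality yields the first two claims. For the last, each factor $1\{n\in Z\}/\alpha_n$ has conditional mean at most $1$ given $Z\cap[n-1]$, where $0/0$ is read as $0$.
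\end{proof}

\subsection{A lower bound for the algorithm}
\label{sec:lower}

The difficulty with \eqref{eq:cp} is that all $N$ components are constrained, while only $|Z|$ appear in the objective. The next lemma bounds the effect of these constraints by an amount that involves $N$ only through $\Phi$.

\begin{lemma}\label{lem:box}
Let $\cD\subset\R^N$ be a symmetric convex body, let $|Z|=k\ge1$, and let $t_1,\dots,t_N$ be independent and uniform on $[0,1]$. Then
\[
\E\ln\vol\bigl(P_Z(\cD\cap\Diag(\mb t)\cI)\bigr)\ge\ln\frac{\vol(P_Z\cD)}{\Phi(\cD)}-30k .
\]
\end{lemma}
\begin{proof}
Write $v(\cdot)=\vol(P_Z\,\cdot)$ and $\cD_0=\cD\cap\frac12\cI\cap k\cX$. We first show that
\begin{equation}\label{eq:local}
v(\cD_0)\ge e^{-2k}\,v(\cD)/\Phi(\cD).
\end{equation}
For $\mb a\in P_Z\cD$, let $\mb y(\mb a)$ be the point of $\cD$ of least Euclidean norm with $\mb y_Z=\mb a$. Draw $\mb a$ and $\mb a'$ independently and uniformly from $P_Z\cD$, and put $\mb d=\mb y(\mb a)-\mb y(\mb a')$. Tile $\R^N$ by a uniformly shifted grid of unit cubes. The expected number of cubes meeting $\cD$ is $\Phi(\cD)$. By the Cauchy--Schwarz and Jensen inequalities, the two points lie in the same cube with probability at least $1/\Phi(\cD)$. Given the points, this probability is
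\[
\prod_n(1-|d_n|)^+\le e^{-\|\mb d\|_1}1\{\mb d\in2\cI\}.
\]
Since $\mb d\in2\cD$ and $\mb d_Z=\mb a-\mb a'$, integrating over $\mb a$ gives
\[
\frac{v(\cD)}{\Phi(\cD)}\le\int_0^\infty e^{-r}v(2\cD\cap2\cI\cap r\cX)\,dr
\le v(\cD_0)\int_0^\infty e^{-r}\Bigl(4+\frac rk\Bigr)^kdr\le\frac43\,4^k\,v(\cD_0).
\]
This proves \eqref{eq:local}.

Next consider the effect of a single slab on a symmetric convex body $\cD'\subseteq\cD_0$. Define
\[
q_n(s)=\frac{v(\cD'\cap\{|y_n|\le s\})}{v(\cD')},\qquad\beta_n=\int_0^\infty(1-q_n(s))\,ds .
\]
Lift a uniform point of $P_Z\cD'$ to a point $\mb y\in\cD'$ as above. Then $1-q_n(s)\le\Pr(|y_n|>s)$, so $\sum_n\beta_n\le\E\|\mb y\|_1\le k$.

For $s\ge2\beta_n$, monotonicity gives $q_n(s)\ge1/2$, and thus $-\ln q_n(s)\le2(1-q_n(s))$. For $s<2\beta_n$, cut $\cD'\cap\{|y_n|\le2\beta_n\}$ into at most $4\beta_n/s$ slices of width at most $2s$ in coordinate $n$. Each slice $\cS$ satisfies $\frac12(\cS-\cS)\subseteq\cD'\cap\{|y_n|\le s\}$, and $v(\frac12(\cS-\cS))\ge v(\cS)$ by the Brunn--Minkowski inequality. Hence $q_n(s)\ge s/(8\beta_n)$. Combining the two ranges,
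\begin{equation}\label{eq:slab}
\int_0^\infty-\ln q_n(s)\,ds\le2\beta_n+2\beta_n(1+\ln4)\le7\beta_n .
\end{equation}

Now intersect $\cD_0$ successively with independent slabs $\{|y_n|\le s\}$, where $n$ is uniform on $[N]$ and $s$ is uniform on $[0,\frac14]$. Let the number of slabs be Poisson with mean $N$. By \eqref{eq:slab}, each slab lowers $\ln v$ by at most $28k/N$ in conditional expectation. The total expected loss is therefore at most $28k$. The resulting restrictions on different coordinates are independent. For $s\le\frac14$, coordinate $n$ receives no slab of half-width below $s$ with probability $e^{-4s}\le1-2s=\Pr(t_n/2>s)$. Since $|y_n|\le\frac14$ on $\cD_0$, the slabs can be coupled with $\mb t$ so that the final body lies in $\cD_0\cap\Diag(\mb t)\cI$. Together with \eqref{eq:local}, this proves the lemma.
\end{proof}

\begin{proof}[Proof that $\E K\ge\tau\mu$]
The set $Z$ in Algorithm~2 has the volume distribution of $\cB$. Define $\widehat R\ge1$ as in Lemma~\ref{lem:alpha}, with $p(Z)=\vol(P_Z\cB)$. That lemma and Lemma~\ref{lem:mgf} give $\E\ln\widehat R\le2\mu$.

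Condition on $Z$, with $k=|Z|\ge1$, and divide each coordinate $n\in Z$ by $\alpha_n$. The body $\cB$ becomes a body $\cD$ with
\[
\frac{\vol(P_Z\cD)}{\Phi(\cD)}=\frac{p(Z)/\al^Z}{\sum_Vp(V)/\al^{V\cap Z}}=\frac1{\widehat R}.
\]
The box constraints in \eqref{eq:cp} become $|y_n|\le t_n/2$, and the objective becomes $\mb g^T\mb y_Z$. Given $Z$, the $t_n$ are independent. They are uniform on $[0,1]$ for $n\in Z$ and uniform on $[\alpha_n,1]$ otherwise. Larger $t_n$ only enlarge the set $\cA=P_Z(\cD\cap\Diag(\mb t)\cI)$, so Lemma~\ref{lem:box} and Jensen's inequality give $\E\vol(\cA)^{1/k}\ge e^{-30}\widehat R^{-1/k}$.

Urysohn's inequality says that a ball minimizes mean width at fixed volume. The unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$, and $\E\|\mb g\|_2\ge\sqrt{k/2}$. The maximizer therefore satisfies
\begin{equation}\label{eq:width}
\E[\mb g^T\mb y_Z]\ge\frac k6\,\E\vol(\cA)^{1/k}\ge\frac k6\,e^{-30}\widehat R^{-1/k}.
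\end{equation}

To count tight constraints, fix $n\in Z$ and let $\mb y'$ be a maximizer when the constraint $|y_n|\le t_n/2$ is dropped. The subvector $\mb y'_Z$ is almost surely unique, and it is independent of $t_n$. If $t_n/2\ge|y_n'|$, then $\mb y_Z=\mb y_Z'$. Otherwise the constraint is tight, because a maximizer at which it is slack would also solve the problem without it. In both cases $2|y_n|\le\min\{1,2|y'_n|\}$. The constraint is thus tight with probability $\E\min\{1,2|y_n'|\}\ge2\E|y_n|$.

At least half of the tight constraints give zeros in the output. Using $|y_n|\le\frac12$, the Cauchy--Schwarz inequality and \eqref{eq:width}, all conditionally on $Z$, we obtain
\[
\E[K\mid Z]\ge\E\|\mb y_Z\|_1\ge2\E\|\mb y_Z\|_2^2\ge\frac2k\bigl(\E[\mb g^T\mb y_Z]\bigr)^2\ge\frac{e^{-60}}{18}\,k\,\widehat R^{-2/k}.
\]
The function $(k,r)\mapsto ke^{-2r/k}$, extended by $0$ at $k=0$, is convex for $k,r\ge0$ and non-increasing in $r$. Averaging over $Z$ with $r=\ln\widehat R$ gives the claim with $\tau=e^{-64}/18$.
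\end{proof}

\subsection{An upper bound on the unrestricted optimum}
\label{sec:upper}

Both upper bounds depend on the fact that $\mu$ behaves like a dimension: passing to smaller sets can increase it by at most a constant factor. We use the Rogers--Shephard inequality \cite{rogers}. It states that for a symmetric convex body in $\R^d$ and a subspace $E$ of dimension $j$, the volume of the projection onto $E$ times the volume of the section by $E^\perp$ is at most $\binom dj$ times the volume of the body.

\begin{lemma}\label{lem:mono}
Let $\cB$ be a symmetric convex body and let $J\subseteq[N]$. For each $Z\subseteq J$, let $\cA_Z\subseteq P_Z\cB$ be a symmetric convex body, and suppose that $P_V\cA_Z\subseteq\cA_V$ whenever $V\subseteq Z$. If $Z\subseteq J$ is drawn with probability proportional to $p(Z)=\vol(\cA_Z)$, then $\E|Z|\le49\mu(\cB)$.
\end{lemma}
\begin{proof}
Let $\al$, $\nu$ and $R$ be as in Lemma~\ref{lem:alpha}, and put $\cM=\Diag(\al_Z)\cI\subset\R^Z$. The function $\mb z\mapsto\vol(\cA_Z\cap(\mb z+\cM))$ is even and log-concave, so it is largest at $\mb 0$. Its integral is $p(Z)\al^Z$. Its support $\cA_Z+\cM$ has volume at most $Rp(Z)$ by \eqref{eq:steiner}. Therefore
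\begin{equation}\label{eq:fat}
\vol(P_Z\cB\cap\cM)\ge\vol(\cA_Z\cap\cM)\ge\al^Z/R .
\end{equation}

For a bound in the other direction, draw $V$ from the volume distribution of $\cB$, independently of $Z$. Let
\[
\cS_V=\{\mb y\in\cB:\mb y_V=\mb 0\},\qquad\cD=\{\mb y\in\cB:\mb y_Z\in\cM\},\qquad\Gamma=e^2 .
\]
By the usual volume argument, $P_V\cD$ is covered by at most $(3\Gamma)^{|V|}$ translates of $\Gamma^{-1}P_V\cD$, centered at points $P_V\mb z_i$ with $\mb z_i\in\cD$. Every point of $\cD$ can then be written as $\mb z_i+\Gamma^{-1}\mb z+\mb s$ with $\mb z\in\cD$ and $\mb s_V=\mb 0$. Necessarily $\mb s\in3\cS_V$. Thus $P_Z\cD=P_Z\cB\cap\cM$ is covered by at most $(3\Gamma)^{|V|}$ translates of $3P_Z\cS_V+\Gamma^{-1}\cM$. By \eqref{eq:steiner},
\begin{equation}\label{eq:thin}
\vol(P_Z\cB\cap\cM)\le(3\Gamma)^{|V|}\,\Gamma^{-|Z|}\al^Z\,W,\qquad W=\sum_{U\subseteq Z}\frac{(3\Gamma)^{|U|}\vol(P_U\cS_V)}{\al^U}.
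\end{equation}

The volume of $P_U\cS_V$ vanishes unless $U$ and $V$ are disjoint. In that case $P_U\cS_V$ is a central section of $P_{U\cup V}\cB$, and the Rogers--Shephard inequality gives
\[
\vol(P_V\cB)\vol(P_U\cS_V)\le2^{|U\cup V|}\vol(P_{U\cup V}\cB).
\]
Average $W$ over $Z$ using the last claim of Lemma~\ref{lem:alpha}, then over $V$, and group the terms by $T=U\cup V$. With Lemma~\ref{lem:mgf}, this yields
\[
\E W\le\sum_T\frac{\vol(P_T\cB)}{\Phi(\cB)}\,2^{|T|}(1+3\Gamma)^{|T|}\le e^{(6\Gamma+1)\mu(\cB)} .
\]
Finally, \eqref{eq:fat} and \eqref{eq:thin} imply $2|Z|\le\ln R+|V|\ln(3\Gamma)+\ln W$. Taking expectations gives $2\nu\le\nu+(\ln(3\Gamma)+6\Gamma+1)\mu(\cB)$, and the constant is less than $49$.
\end{proof}

\begin{proof}[Proof that $\E K^*\le49\rho(L)\mu$]
For $\lambda\ge1$, apply Lemma~\ref{lem:mono} to the body $\lambda\cB$ and the sets $\cA_Z=\lambda(P_Z\cB\cap\cI)$, with $J=[N]$. It gives $\lambda G'(\lambda)/G(\lambda)\le49\mu(\lambda\cB)\le49\lambda\mu$, where the last step uses Lemma~\ref{lem:mgf}. Lemma~\ref{lem:first} now applies with $\theta=49$.
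\end{proof}

\subsection{An upper bound on the sign-preserving optimum}
\label{sec:sign}

The factor $\rho(L)$ arises because $\ln G(1)$ can be as large as $\mu L$. A sign-preserving solution, however, is unlikely to move far from the center in a truncated $\ell_1$ sense. The following lemma shows that the extra logarithm disappears for bodies of small $\ell_1$ radius.

\begin{lemma}\label{lem:entropy}
If $\cD\subseteq\cI\cap r\cX$ is a symmetric convex body, then $\ln\Phi(\cD)\le9\mu(\cD)+r/2$.
\end{lemma}
\begin{proof}
Draw $Z$ from the volume distribution of $\cD$, and then $\mb a$ uniformly from $P_Z\cD$. The pair has constant density $1/\Phi(\cD)$. With sections taken in coordinate $n$, the density of the event $\{n\in Z,\ a_n=t\}$ is
\[
h_n(t)=\Phi(\cD^t)/\Phi(\cD).
\]
This function is even, and it is log-concave by the Brunn--Minkowski inequality. Put $m_n=\int h_n$, so that $\sum_nm_n=\mu(\cD)$. By Jensen's inequality,
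\[
\ln\Phi(\cD)+\sum_n\int h_n\ln h_n=\E\ln\Bigl(\Phi(\cD)\prod_{n\in Z}h_n(a_n)\Bigr)\le\ln\prod_n(1+m_n)\le\mu(\cD).
\]
Log-concavity gives $h_n(t)\ln(h_n(0)/h_n(t))\le-th_n'(t)$ almost everywhere on the support. Integration by parts shows that the right-hand side has integral at most $m_n$. Hence
\begin{equation}\label{eq:ent}
\ln\Phi(\cD)\le\sum_nm_n\Bigl(2+\ln\frac1{h_n(0)}\Bigr).
\end{equation}

It remains to bound $h_n(0)$ from below. Draw $\mb q$ uniformly from $\cD+\cI$, and let $\mb y$ be the least-norm point of $\cD\cap(\mb q+\cI)$. Put $\beta_n=\E|y_n|$, so that $\sum_n\beta_n\le r$. Fix $n$, let $\mb z$ be uniform on $\cD^-+\cI$, and define the interval
\[
T(\mb z)=\{t:\mb z\in\cD^t+\cI\}.
\]
Since $\cD\subseteq\cI$, \eqref{eq:rec} gives $\Phi(\cD^-)\le\Phi(\cD)\le2\Phi(\cD^-)$. Consequently
\begin{equation}\label{eq:fiber}
\tfrac12\Pr(t\in T(\mb z))\le h_n(t)\le\Pr(t\in T(\mb z)).
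\end{equation}

The interval is often close to zero. For each $\mb z$, the values $q_n$ with $(\mb z,q_n)\in\cD+\cI$ have measure at least $1$, and each of them yields $y_n\in T(\mb z)$. Thus $\E\dist(0,T(\mb z))\le2\beta_n$. It follows that $T(\mb z)$ meets $[-4\beta_n,4\beta_n]$ with probability at least $1/2$.

The interval is also often long. Its length $\ell(\mb z)$ is concave in $\mb z$, and $\E\ell\ge m_n$ by \eqref{eq:fiber}. By the Brunn--Minkowski inequality, $\Pr(\ell\ge t)$ is log-concave in $t$, with value $1$ at $t=0$. Suppose that it were at most $3/4$ at $t_0=m_n/4$. It would then be at most $(3/4)^{t/t_0}$ for $t\ge t_0$, giving $\E\ell\le t_0(1+\frac{3/4}{\ln(4/3)})<m_n$. Hence $\ell\ge m_n/4$ with probability greater than $3/4$.

With probability at least $1/4$, both events occur. In that case $T(\mb z)\cap[-s,s]$ has length at least $m_n/4$, where $s=4\beta_n+m_n/4$. By \eqref{eq:fiber}, $2sh_n(0)\ge\int_{-s}^sh_n\ge m_n/32$. Therefore
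\[
\ln\frac1{h_n(0)}\le\ln\Bigl(16+\frac{256\beta_n}{m_n}\Bigr)\le\ln512+\frac{\beta_n}{2m_n}.
\]
Substituting into \eqref{eq:ent} completes the proof, since $2+\ln512<9$.
\end{proof}

\begin{proof}[Proof that $\E K_+\le1128\mu$]
Sign preservation means $y_n/u_n\le1$ for all $n$. For $\mb a\in P_Z\cB$, let $\mb y(Z,\mb a)$ be the least-norm point of $\cB$ with $\mb y_Z=\mb a$. Call $Z$ \emph{admissible} if it is feasible and $\mb y(Z,\mb u_Z)$ is sign-preserving.

The zero set $Z$ of an optimal sign-preserving solution is admissible. To see this, minimize the norm over the sign-preserving points of $\cB$ with $\mb y_Z=\mb u_Z$. By optimality of $Z$, no sign constraint outside $Z$ is tight at the minimizer. By convexity, the minimizer is then $\mb y(Z,\mb u_Z)$.

Writing $\mb y=\mb y(Z,\mb a)$, we have
\[
\Pr(Z\text{ is admissible})=\int_{P_Z\cB}\ \prod_{n\in Z}1\{|y_n|\le\tfrac12\}\prod_{n\notin Z}\bigl(1-\min\{|y_n|,\tfrac12\}\bigr)\,d\mb a .
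\]
Let $\psi(t)=e^{-2|t|}1\{|t|\le\frac12\}$. Each factor in the first product is at most $e\psi(y_n)$, and each factor in the second is at most $\frac12(1+\psi(y_n))$. Let $J$ be a uniformly random subset of $[N]$, and put $\cD_{J,r}=P_J\cB\cap\cI\cap r\cX$. The integrand is then at most
\[
(2e)^{|Z|}\,\E_J\Bigl[1\{Z\subseteq J\}\prod_{n\in J}\psi(y_n)\Bigr],\qquad\text{and}\qquad
\prod_{n\in J}\psi(y_n)=\int_0^\infty2e^{-2r}1\{\mb y_J\in\cD_{J,r}\}\,dr .
\]
For $Z\subseteq J$, the condition $\mb y_J\in\cD_{J,r}$ implies $\mb a\in P_Z\cD_{J,r}$. Summing over $Z$ therefore gives
\[
\E e^{K_+}\le\sum_Ze^{|Z|}\Pr(Z\text{ is admissible})\le\E_J\int_0^\infty2e^{-2r}\,\Phi(2e^2\cD_{J,r})\,dr .
\]
Lemma~\ref{lem:mono} with $\cA_Z=P_Z\cD_{J,r}$ shows that $\mu(\cD_{J,r})\le49\mu$. By Lemmas~\ref{lem:mgf} and~\ref{lem:entropy},
\[
\ln\Phi(2e^2\cD_{J,r})\le(2e^2+8)\,\mu(\cD_{J,r})+r/2\le1127\mu+r/2 .
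\]
Hence $\E e^{K_+}\le\frac43e^{1127\mu}$, which gives the claim when $\mu\ge1/2$. When $\mu<1/2$, \eqref{eq:small} gives $\E2^{K^*}\le G(1)\le4^\mu$, so $\E K_+\le2\mu$. This completes the proof of Theorem~\ref{thm:two}.
\end{proof}

\section{Polynomial-time implementation}
\label{sec:impl}

So far, volumes and convex programs have been treated as exact. We now use two standard facts about convex bodies given by separation oracles with known inner and outer balls. First, approximate convex optimization over such bodies, and approximate membership in their projections and Minkowski sums, take time polynomial in the dimension and the number of bits of accuracy \cite{gls}. Second, volumes can be estimated with relative error $\delta$ and failure probability $\delta$ in time polynomial in the dimension and $1/\delta$ \cite{dfk}. Both running times are also polynomial in the logarithm of the ratio of the radii.

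We count oracle calls and real arithmetic operations, and we assume that the widths $b_n$ of Sect.~\ref{sec:models} can be drawn. For a Gaussian of variance $\sigma_n^2$, one has $b_n^2=4(c_n^2+2\sigma_n^2\chi_n)$ with $\chi_n$ a standard exponential variable.

\begin{proposition}\label{prop:impl}
Suppose that the normalized body is given by a separation oracle and lies between known concentric balls of radii $r_0\le1\le r_1$, centered at the origin in the symmetric case. For $0<\epsilon<1$, Algorithms~1 and~2 have implementations running in time polynomial in $N$, $1/\epsilon$ and $\ln(r_1/r_0)$. Their outputs are always feasible, and that of Algorithm~2 is sign-preserving. Under Assumptions~\ref{as:box} and~\ref{as:sym} respectively, their expected numbers of zeros are at least $\mu-\epsilon$ and $\tau\mu-\epsilon$.
\end{proposition}
\begin{proof}
Let $\delta$ be a small constant multiple of $\epsilon/N^2$. Events of probability $O(N\delta)$ can then be neglected.

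For Algorithm~1, let $\cB_\delta$ be $\cB$ contracted by the factor $1-\delta$ about the center of the balls. In the exact algorithm, $\mb u_Z$ is uniform on $P_Z\cB$ given $Z$. The final flat $\{\mb y_Z=\mb u_Z\}$, and hence every earlier accepted flat, therefore meets $\cB_\delta$ with probability $\E(1-\delta)^{|Z|}\ge1-N\delta$. At each step, convex optimization either finds a point of the candidate flat in $\cB_{\delta/2}$ or shows that the flat misses $\cB_\delta$. In the second case we reject. In the first, the section contains a known ball of radius $\delta r_0/2$ within the flat, so the acceptance probability can be estimated to within $O(\delta)$. This run can be coupled to agree with the exact one except with probability $O(N\delta)$.

For Algorithm~2, work with $\cB'=(1-\delta)\cB$, for which $\mu(\cB')\ge(1-\delta)\mu$ by Lemma~\ref{lem:mgf}. Return $\mb c$ if some $|u_n|<\delta$. To compute $\alpha_n$, project $\cB'$ onto the accepted coordinates together with $n,\dots,N$. By \eqref{eq:steiner}, $\alpha_n$ is the volume obtained by adding unit segments along axes $n+1,\dots,N$, divided by the volume obtained by adding them along axes $n,\dots,N$. Estimates with relative error $O(\delta)$ change the set $Z$ with probability $O(N\delta)$. They also change the law of the Gaussian objective by $O(N\delta)$ in total variation. We may thus assume that \eqref{eq:cp} is set up exactly.

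Compute a feasible point whose objective value is within $\xi$ of the maximum. In the rescaled coordinates of Sect.~\ref{sec:lower}, let $h$ be the support function of $\cA\subseteq\cI$, and let $\mb e_n$ be the $n$th basis vector. For $n\in Z$ and $s>0$, component $n$ of both this point and the exact maximizer lies between
\[
\frac{h(\mb g)-h(\mb g-s\mb e_n)-\xi}{s}\qquad\text{and}\qquad\frac{h(\mb g+s\mb e_n)-h(\mb g)+\xi}{s}.
\]
The derivative of $h$ along $\mb e_n$ is monotone with total variation at most $1$, and $g_n$ has density at most $1$. The expected length of this interval is therefore at most $s+2\xi/s$, which equals $3\sqrt\xi$ for $s=\sqrt\xi$. Undoing the rescaling only reduces the error.

Choose $\xi$ so that $3\sqrt\xi=\delta^2r_0/N$, and move every component within $\delta r_0/N$ of its bound onto that bound. The point moves by at most $\delta r_0$, so it remains in $\cB$. By Markov's inequality, each constraint in $Z$ that is tight at the exact maximizer is missed with probability at most $\delta$.
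\end{proof}

\section{Conclusion and future work}
\label{sec:concl}

Cardinality minimization was analyzed under two models of a random center, with no conditioning assumption on the convex constraint. In both models, the expected maximum number of zero components can be approximated in polynomial time within a factor $O(\ln N/\ln\ln N)$, up to a small additive loss. For every norm and independent symmetric unimodal components, the sign-preserving optimum can be approximated within a universal constant and is described by the growth rate of the volume of a Minkowski sum.

Several limitations remain. The guarantees concern zero components and imply no comparable ratio for the number of nonzero components. The constants in Theorem~\ref{thm:two}, especially $\tau$, are far from practical, and it would be useful to replace volume estimation by a cheaper computation. Finally, the order $\ln N/\ln\ln N$ was shown to be necessary only for sequential and for sign-preserving algorithms. Whether it is necessary for all polynomial-time algorithms is left open, as is the question of estimating the value $\E K^*$ within a constant factor.

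\end{document}
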